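\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,mathrsfs}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\hs}{\mathfrak{h}_{\rm s}}
\newcommand{\ha}{\mathfrak{h}_{\rm a}}
\newcommand{\hsa}{\mathfrak{h}_{\rm sa}}
\newcommand{\g}{\mathfrak{g}}
\newcommand{\gc}{\mathfrak{g}_{\mathbb{C}}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\U}{\mathsf{U}}

\begin{document}

\title{Perpetual Decoupling of Non-Markovian Quantum Systems with a Finite Closed Auxiliary, and the Limits of Measurement-Based Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A non-Markovian quantum system can be modeled as a principal system coupled to an auxiliary system. A basic control problem is to preserve the state of the principal when the auxiliary is unknown and the control strength is bounded. For general couplings, the existing decoupling and feedback schemes guarantee this over a finite time only. This paper shows that it can be done for all time if the principal Hamiltonian is fully controllable, the auxiliary is finite-dimensional and closed (undamped), and the coupling is time-independent and weak enough. Suppose that the unknown Hamiltonian has norm at most $g$ and that the auxiliary has dimension $D$. For every $p$ we construct a randomized control of strength $\Omega$ whose decoupling error is $O(g/\Omega)$ on all of $[0,\infty)$, except with probability $O(D^2(g/\Omega)^p)$. The control uses no knowledge of the auxiliary beyond $g$. A weaker bound holds with no restriction on the auxiliary's own Hamiltonian. We also prove worst-case converses for all homodyne and photon counting feedback controllers of strength $\Omega$. The order of the error is optimal, the strength must grow as a power of $D$ if the auxiliary's Hamiltonian is unrestricted, and some auxiliaries with arbitrarily weak damping eventually destroy any encoded qubit.
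\end{abstract}

\section{Introduction}
A standard way to model an open quantum system with memory is to couple the {\em principal} system of interest to an {\em auxiliary} system, which may itself be damped by quantum white noises. For such Markovian embeddings, Nurdin derived projection operator stochastic equations under continuous measurement \cite{Nurd25} and then under measurement-based feedback \cite{Nurd26}. They exhibit the effect of the auxiliary as a memory subsystem connected in a loop with the principal. The design of controllers for these models is left open in \cite{Nurd26}; see also \cite[\S 7.4]{LZGD26}. A natural first demand on a controller is that it cut this loop, so that the principal keeps whatever quantum state it was given. This paper asks for how long a controller of bounded strength can do so without knowing the auxiliary.

The usual answer is a long but finite time. Dynamical decoupling \cite{VKL99} can be performed with bounded controls \cite{VK03} and to high order \cite{KL05,Uhr07}, and Khodjasteh, Lidar and Viola achieved both at once, to any order \cite{KLV10}. At fixed control strength, however, the known bounds are optimized at a finite order \cite{KLV10,NLP11}, and the residual error accumulates when the sequence is repeated. The bounds for random decoupling also grow with time \cite{VK05}, and limits on pulsed control are proved in \cite{KEV11}. Continuous error correction gives a long but finite lifetime in the non-Markovian model of \cite{OB07}.

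The time-uniform results known to us restrict either the noise or what is protected. Periodic ideal pulses can produce a coherence plateau for Gaussian pure dephasing with a suitable spectrum \cite{KSH13}. Periodic control can stabilize a basis of pointer states \cite{KDV11}. The closest result is that of Burgarth, Facchi, Nakazato, Pascazio and Yuasa \cite{BFN21}: in finite dimension, the functions of a static Hamiltonian stay almost conserved for all time under every small perturbation, while its other symmetries are fragile. The observables protected in these last two works commute, so they hold classical information only.

We show that the whole quantum state of the principal can be protected for all time. Let the principal Hamiltonian be fully controllable with strength $\Omega$. Let the auxiliary be closed and of dimension $D$, with an unknown time-independent Hamiltonian and an unknown time-independent coupling of norm at most $g$. Theorem~\ref{thm:general} gives a randomized control whose error is small on all of $[0,\infty)$, with high probability, once $\Omega/g$ is large compared with a fixed power of $D$. If the auxiliary's Hamiltonian is included in the bound $g$, Theorem~\ref{thm:bounded} shows that an arbitrarily small power of $D$ suffices and that the error is $O(g/\Omega)$. Theorem~\ref{thm:converse} shows that, in the worst case, every feedback controller already suffers an error of this order within time $1/\Omega$. Thus, up to a constant, protecting the state forever costs no more than protecting it over a single control time. Theorem~\ref{thm:converse} also shows that neither closedness nor, in Theorem~\ref{thm:general}, the dependence on $D$ can be dropped. Our controls need the measurement record only as a source of randomness.

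The control is a hierarchy of ever slower modulations. Each level cancels the errors that are nearly static and averages those that oscillate quickly. Errors at intermediate frequencies are amplified. We give the levels random prime lengths, so that with high probability each frequency of the auxiliary is intermediate at only a few levels. The iteration is of Kolmogorov--Arnold--Moser (KAM) type, as in reducibility theory \cite{Eli92}. It also draws on Eulerian decoupling \cite{VK03}, time stretching \cite{KLV10}, composite pulses \cite{BHC04} and concatenated continuous driving \cite{Cai12}.

Section~\ref{sec:model} describes the model and shows that periodic controls fail. Section~\ref{sec:filter} defines feedback controllers through the linear filtering equations. Section~\ref{sec:gates} constructs the hierarchy. Section~\ref{sec:main} proves and discusses the three theorems, and Section~\ref{sec:conclusion} concludes.\\

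\noindent\textbf{Notation.} $B(\mathfrak h)$ denotes the operators on $\mathfrak h$, $X^\dag$ the adjoint, $\|X\|$ the operator norm and $\|X\|_1$ the trace norm. Ampliations are usually left implicit. We write $\g=\mathfrak{su}(d)$ and $\gc$ for the traceless $d\times d$ matrices, and call the elements of $\g$ {\em real}. The distance from $\theta\in\mathbb R$ to $\mathbb Z$ is $\langle\theta\rangle$. Positive constants $c,C$, and those implicit in $O(\cdot)$, may change from line to line. They depend only on the dimension $d$ of the principal and, where one is present, on the chosen order. They never depend on the auxiliary.

\section{Quantum non-Markovian model}
\label{sec:model}
The principal has Hilbert space $\hs=\mathbb C^d$ with $d\geq2$, the auxiliary has $\ha=\mathbb C^D$, and $\hsa=\hs\otimes\ha$. Without control, the joint state evolves under the time-independent generator
\begin{gather*}
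\mathcal L_{\rm sa}\rho=-i[H_{\rm sa},\rho]+\sum_{k\geq1}\Big(L_k\rho L_k^\dag-\tfrac12\{L_k^\dag L_k,\rho\}\Big),\\
H_{\rm sa}=I\otimes H_{\rm a}+V .
\end{gather*}
The coupling $V$ is an arbitrary self-adjoint operator on $\hsa$ and includes any unknown Hamiltonian of the principal. The auxiliary is {\em closed} if all $L_k$, $k\geq1$, vanish. As in \cite{Nurd26}, the controller acts through a Hamiltonian $H_{\rm s}(t)$ and a probe coupling $L_0(t)$ on the principal.

\begin{assumption}
\label{as:control}
A controller of {\em strength} $\Omega$ may use any $H_{\rm s}(t)=H_{\rm s}(t)^\dag$ and $L_0(t)$ in $B(\hs)$ with $\|H_{\rm s}(t)\|+\|L_0(t)\|^2\leq\Omega$. It is given a bound $g\in(0,\Omega]$ on $\|V\|$ and no other information about the auxiliary.
\end{assumption}

Suppose that the auxiliary is closed and $L_0=0$. Let $U_t$ be the propagator of $H_{\rm s}(t)+H_{\rm sa}$ and $R_t$ the propagator of $H_{\rm s}(t)$ alone. The {\em decoupling error} is
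\[
\Delta(t)=\min\{\|U_t-R_t\otimes\Lambda\|:\Lambda\text{ unitary on }\ha\}.
\]
Duhamel's formula gives
\begin{equation}
\Delta(t+s)\leq\Delta(t)+\|V\|s,\qquad s\geq0. \label{eq:lipschitz}
\end{equation}

\begin{remark}
If $\Delta(t)\leq\varepsilon$, then for every joint initial state the state of the principal, together with any reference system, is within $2\varepsilon$ in trace norm of its image under $R_t$. The rotation $R_t$ is known to the controller and can be undone in time $\pi/\Omega$. For the projection $\mathcal PX=\Tr_{\ha}(X)\otimes I/D$, the memory component $\varrho^q_{{\rm sa},t}=\varrho_{{\rm sa},t}-\mathcal P\varrho_{{\rm sa},t}$ of \cite{Nurd26} obeys $\|\varrho^q_{{\rm sa},t}\|_1\leq4\Delta(t)$ if it vanishes initially.
\end{remark}

No periodic repetition of a bounded sequence, whatever its order, keeps $\Delta$ small for all weak couplings. This is so even for a trivial auxiliary.

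\begin{proposition}
\label{prop:periodic}
Let $H_{\rm s}(\cdot)$ be bounded and periodic, $D=1$, and $H_{\rm sa}=\lambda S$ with $S=\mathrm{diag}(1,\ldots,d)$. Then $\sup_t\Delta(t)\geq1/2$ for all real $\lambda$ outside a discrete set.
\end{proposition}
\begin{proof}
Let $\tau$ be the period. Let $\mathcal U$ and $\mathcal R$ denote conjugation by $U_\tau$ and $R_\tau$ on the Hilbert--Schmidt space. If $\sup_t\Delta(t)<1/2$, then $\sup_n\|\mathcal R^{-n}\mathcal U^n-I\|<1$. A limit point $\mathcal T$ of the Ces\`aro means of $\mathcal R^{-n}\mathcal U^n$ is then invertible and satisfies $\mathcal T\mathcal U=\mathcal R\mathcal T$. Hence $|\Tr\,U_\tau|^2=|\Tr\,R_\tau|^2$.

The left side is real analytic in $\lambda$, so it suffices to show that it is not constant. As $\lambda\to\infty$, the function $e^{i\lambda tS}H_{\rm s}(t)e^{-i\lambda tS}$ converges weakly to the diagonal part of $H_{\rm s}(t)$, by the Riemann--Lebesgue lemma. Thus $\Tr\,U_\tau=\sum_{j=1}^da_je^{-ij\lambda\tau}+o(1)$ with $|a_j|=1$, and the modulus of this sum is periodic and nonconstant.
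\end{proof}

\section{Feedback controllers and quantum filtering equations}
\label{sec:filter}
We use the linear form of the controlled filtering equations \cite{BH95,BvH08,BG09}. Under a reference measure $\Q$, the record $Y$ is a Wiener process in the diffusive case (homodyne detection) and a Poisson process of rate $\Omega$ in the pure jump case (photon counting). The filtration $\mathcal F_t$ is generated by $Y$ and possibly an independent seed, and $H_{\rm s},L_0$ are predictable. An adaptive homodyne phase, or a displacement before counting, is absorbed into $L_0$ and $H_{\rm s}$, and Assumption~\ref{as:control} refers to the resulting operators. Define $K_{t,s}\in B(\hs)$ by $K_{s,s}=I$ and, in the two cases respectively,
\begin{align*}
dK_{t,s}&=\big(-iH_{\rm s}-\tfrac12L_0^\dag L_0\big)K_{t,s}\,dt+L_0K_{t,s}\,dY_t,\\
dK_{t,s}&=\big(-iH_{\rm s}-\tfrac12L_0^\dag L_0+\tfrac{\Omega}{2}I\big)K_{t,s}\,dt+(\Omega^{-1/2}L_0-I)K_{t-,s}\,dY_t .
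\end{align*}
Then $\mathbb E_\Q[K_{t,s}^\dag K_{t,s}\mid\mathcal F_s]=I$. The unnormalized conditional state solves
\[
\sigma_t=K_{t,0}\sigma_0K_{t,0}^\dag+\int_0^tK_{t,s}\mathcal L_{\rm sa}(\sigma_s)K_{t,s}^\dag\,ds .
\]
The physical law of the record on $\mathcal F_t$ is $\Tr(\sigma_t)\,d\Q$, and $\varrho_{{\rm sa},t}=\sigma_t/\Tr(\sigma_t)$.

Write $K^v_{t,s}$ for the propagator obtained by adding to $H_{\rm s}(t)$ a bounded deterministic Hamiltonian $v(t)$, on $\hs$ or on a larger tensor product. It also satisfies $\mathbb E_\Q[K^{v\dag}_{t,s}K^v_{t,s}\mid\mathcal F_s]=I$. With $\|\psi\|_\Q^2=\mathbb E_\Q\|\psi\|^2$, variation of constants gives
\begin{gather}
K^v_{t,s}-K^w_{t,s}=-i\int_s^tK^w_{t,s'}\,(v(s')-w(s'))\,K^v_{s',s}\,ds',\label{eq:voc}\\
\|(K^v_{t,0}-K^w_{t,0})\psi\|_\Q\leq\int_0^t\|(v(s)-w(s))K^v_{s,0}\psi\|_\Q\,ds.\label{eq:duhamel}
\end{gather}

To compare controllers we ask only that they preserve one qubit. Half of a Bell pair $|\Phi\rangle$ is encoded into the principal, uncorrelated with the auxiliary. At time $t$ it is decoded by an $\mathcal F_t$-measurable channel $\mathcal D_t$. The encoder and decoders are noiseless and instantaneous, and are part of the controller. The {\em fidelity} is
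\[
F(t)=\mathbb E_\Q\langle\Phi|\mathcal D_t(\Tr_{\ha}\sigma_t)|\Phi\rangle .
\]
Separable states have fidelity at most $1/2$. If the auxiliary is closed and $L_0=0$, an isometric encoding and a decoder that undoes $R_t$ achie\begin{equation}
1-F(t)\leq\mathbb E\min\{1,\Delta(t)^2\}. \label{eq:fidelity}
\end{equation}

\section{Gate families and self-correcting substitutions}
\label{sec:gates}
Let $\B=\{x\in\gc:\|x\|<r\}$, where $r\in(0,1)$ is fixed in Lemma~\ref{lem:word}. For a function $E$ on $\B$, $\|E\|$ is its supremum norm. A {\em gate family} is a holomorphic map $\U:\B\to B(\hsa)$ that is unitary at real points. Here $\U(x)$ is the joint evolution that occurs when the controller attempts the gate $e^x$. The family has {\em defect at most $\eta$} if
\begin{equation}
\U(x)=(e^x\otimes\Lambda)\,e^{E(x)},\qquad\|E\|\leq\eta, \label{eq:defect}
\end{equation}
where $\Lambda$ is a unitary independent of $x$, and $E$ is holomorphic and anti-Hermitian at real points. By taking a logarithm, a gate family uniformly within $\eta$ of $e^x\otimes\Lambda$ has defect at most $C\eta$ when $\eta\leq c$.

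A {\em word} is a finite sequence $(v_1,\ldots,v_l)$ in $\gc$, and its {\em product} is $e^{v_l}\cdots e^{v_1}$. We will replace each gate by a word of gates so as to reduce the defect. The first lemma supplies a word that is insensitive to static errors, up to a change of frame.

\begin{lemma}
\label{lem:word}
There are $r\in(0,1)$, $m\geq2$ and bounded holomorphic maps $u_1,\ldots,u_m:\B\to\gc$, real at real points and with $u_1\equiv0$, such that $k_j=e^{u_{j-1}}\cdots e^{u_1}$ has the following properties.
\begin{enumerate}
\item[(i)] $k_{m+1}(y)=e^y$.
\item[(ii)] $\sum_{j=1}^mk_j(0)^{-1}X(u_j(0))k_j(0)\in\mathbb CI$ for every function $X:\g\to B(\hs)$.
\item[(iii)] For a linear map $M:\gc\to B(\hs)$, put
\[
J_M=\sum_{j=1}^mk_j^{-1}\Big(\int_0^1e^{-su_j}M(u_j)e^{su_j}ds\Big)k_j .
\]
There is $A_M\in B(\hs)$, linear in $M$, with $J_M'(0)y=[A_M,y]$ for all $y$.
\end{enumerate}
\end{lemma}
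\begin{proof}
Let $\mathsf W$ be the finite-dimensional space of $B(\hs)$-valued linear functions of $M$. Make $B(\hs)\oplus\mathsf W$ an algebra by pointwise multiplication, with the product of two elements of $\mathsf W$ set to zero. For $x\in\gc$ put $w_x(M)=M(x)$ and $\hat x=x+w_x$. The {\em perturbed product} of $(v_1,\ldots,v_l)$ is $e^{\hat v_l}\cdots e^{\hat v_1}$. By Duhamel's formula, a word $(u_j(y))_j$ that satisfies (i) has a perturbed product whose $\mathsf W$-component is $M\mapsto e^yJ_M(y)$.

Let $\mathfrak l$ be the real span of the elements $\hat k^{-1}\hat x\hat k$, where $x\in\g$ and $\hat k$ is the perturbed product of a real word. It is invariant under conjugation by each $\hat k^{-1}e^{s\hat x}\hat k$, so it is a Lie algebra. Hence $\mathsf W_0=\mathfrak l\cap\mathsf W$ is a $\g$-module under commutators, and
\[
[x,w_y]-[y,w_x]-w_{[x,y]}=[\hat x,\hat y]-\widehat{[x,y]}\in\mathsf W_0 .
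\]
So $x\mapsto w_x$ is a $1$-cocycle with values in $\mathsf W/\mathsf W_0$. Whitehead's first lemma \cite[Ch.~III]{Jac62} states that every $1$-cocycle of a semisimple Lie algebra in characteristic zero, with values in a finite-dimensional module, is a coboundary. Thus there is $A\in\mathsf W$ with $w_y-[A,y]\in\mathsf W_0$, and so $y+[A,y]\in\mathfrak l$, for all $y\in\g$. Choosing a basis of $\mathfrak l$ from its spanning set, we obtain
\[
y+[A,y]=\sum_\nu f_\nu(y)\,\hat k_\nu^{-1}\hat x_\nu\hat k_\nu
\]
with real linear functionals $f_\nu$, which we extend linearly to $\gc$.

For each $\nu$ in turn, write the word of $\hat k_\nu$, then the letter $f_\nu(z)x_\nu$, then the word of $\hat k_\nu$ reversed and negated. Prefix the letter $0$ and call the result $\mathbf w(z)$. Its perturbed product is $I+z+[A,z]+O(\|z\|^2)$. By the inverse function theorem, for small $r$ there is a bounded holomorphic map $z(y)=y+O(\|y\|^2)$ on $\B$, real at real points, such that $\mathbf w(z(y))$ has product $e^y$.

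Let $\mathsf G\subset SU(d)$ be the finite irreducible group generated by the clock and shift matrices, rescaled to have determinant one. By Schur's lemma, $\sum_{k\in\mathsf G}k^{-1}Xk\in\mathbb CI$ for every matrix $X$. Choose a logarithm in $\g$ of each element of $\mathsf G$. Consider the directed graph on $\mathsf G$ that has, for all $k,k'$, an edge from $k$ to $k'k$ labeled by the logarithm of $k'$. Read off the labels along an Eulerian circuit from $I$. Insert $\mathbf w(z(y))$ at the start, and insert $\mathbf w(0)$ at the first visit to each other vertex. This defines $(u_1(y),\ldots,u_m(y))$, and (i) holds.

At $y=0$, each edge label and the loop $\mathbf w(0)$ are executed exactly once from each vertex. The sum in (ii) therefore splits into sums over $\mathsf G$, each of which is scalar. Finally, the letters after $\mathbf w(z(y))$ have perturbed product $I+A'$, with $A'\in\mathsf W$ independent of $y$. Hence
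\[
J_M(y)=e^{-y}A'(M)e^y+[A(M),y]+O(\|M\|\|y\|^2),
\]
and (iii) holds with $A_M=A(M)+A'(M)$.
\end{proof}

From now on $N$ is an integer with $N\geq N_*$, where $N_*$ is large and depends only on $d$. For $N\leq n\leq2N$, the {\em substitution} $\Sigma_n$ replaces a letter $y\in\B$ by $n$ copies of $u_1(y)/n$, followed by $n$ copies of $u_2(y)/n$, and so on. The new letters lie in $\B$, so substitutions can be composed letter by letter.

Suppose that $\Sigma$ is such a composition, and that it sends $y$ to the word $(x_0(y),\ldots,x_{\ell-1}(y))$. Put $Q_l=e^{x_{l-1}}\cdots e^{x_0}$, so that $Q_\ell(y)=e^y$. Then $\Sigma$ acts on gate families by
\[
\Sigma^*\U=\U(x_{\ell-1})\cdots\U(x_0).
\]
Its linearization at a frequency $\theta$ acts on bounded holomorphic maps $E:\B\to B(\hs)$ by
\[
\mathcal A_{\theta,\Sigma}E=\sum_{l=0}^{\ell-1}e^{2\pi il\theta}\,Q_l^{-1}E(x_l)Q_l .
\]
For $A\in B(\hs)$ and $b\in\mathbb C$, let
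\[
T_\theta(A,b)(x)=e^{2\pi i\theta}e^{-x}Ae^x-A+bI .
\]
These are the errors that can be removed by a change of frame and of $\Lambda$. By telescoping,
\begin{equation}
\mathcal A_{\theta,\Sigma}T_\theta(A,b)=T_{\ell\theta}(A,b'),\qquad|b'|\leq\ell|b|. \label{eq:telescope}
\end{equation}
We also need the weighted norm
\[
\|E\|_N=N^2\|E(0)\|+N^{1/2}\|E'(0)\|+\|E\| .
\]
Cauchy's estimate gives $\|E\|\leq\|E\|_N\leq CN^2\|E\|$.

\begin{lemma}
\label{lem:one}
Let $N\leq n\leq2N$. For all $\theta$ and $E$ we can write
\[
\mathcal A_{\theta,\Sigma_n}E=T_{mn\theta}(A,b)+E^+,\qquad\|A\|+|b|+\|E^+\|\leq CN\|E\|,
\]
in such a way that
\begin{enumerate}
\item[(i)] $\|E^+\|\leq CN^{-1/2}\|E\|$ if $\langle\theta\rangle\geq N^{-1/4}$;
\item[(ii)] $\|E^+\|_N\leq CN^{-1/2}\|E\|_N$ if $\langle\theta\rangle\leq N^{-4}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Write $\mathcal A_\theta=\mathcal A_{\theta,\Sigma_n}$. We have $\|x_l\|\leq C/N$ and $\|Q_l^{\pm1}\|\leq C$, so $\|\mathcal A_\theta E\|\leq CN\|E\|$. Outside cases (i) and (ii), take $A=0$ and $b=0$.

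(i) Put $A=E(0)/(e^{2\pi i\theta}-1)$, $b=0$ and $E_1=E-T_\theta(A,0)$. Then $E_1(0)=0$ and $\|E_1\|\leq CN^{1/4}\|E\|$, so $\|E_1(x_l)\|\leq CN^{-3/4}\|E\|$. By \eqref{eq:telescope}, $E^+=\mathcal A_\theta E_1$. On each of the $m$ runs of equal letters, the sequence $Q_l^{-1}E_1(x_l)Q_l$ has supremum and total variation at most $CN^{-3/4}\|E\|$. The partial sums of $e^{2\pi il\theta}$ are at most $CN^{1/4}$ in modulus. Summation by parts proves (i).

(ii) Put $M=E'(0)$ and $\rho=N\|E(0)\|+\|E\|/N\leq\|E\|_N/N$. We have $E(x_l)=E(0)+M(x_l)+O(\|E\|/N^2)$, and $\mathcal A_0M$ is a Riemann sum for $J_M$. Therefore
\[
\|\mathcal A_0E-J_M\|\leq C\rho .
\]
Lemma~\ref{lem:word}(ii), applied with $X(v)=\sum_{l=0}^{n-1}e^{-lv/n}E(v/n)e^{lv/n}$ on the letters $u_j(0)$, gives $(\mathcal A_0E)(0)=bI$ for some $b$. Take this $b$ and $A=A_M$, so that $\|A\|+|b|\leq C(\|M\|+\rho)$.

The function $E_2=\mathcal A_0E-T_0(A,b)$ vanishes at $0$, and $\|E_2\|\leq C(\|M\|+\rho)$. By Lemma~\ref{lem:word}(iii) and Cauchy's estimate, $\|E_2'(0)\|\leq C\rho$. Hence
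\[
\|E_2\|_N\leq C(N^{1/2}\rho+\|M\|)\leq CN^{-1/2}\|E\|_N .
\]
Finally, $|e^{2\pi il\theta}-1|\leq CN^{-3}$ for $0\leq l\leq mn$. Thus $\|E^+-E_2\|\leq CN^{-3}(N\|E(0)\|+\|E\|)$, which gives $\|E^+-E_2\|_N\leq CN^{-1}\|E\|_N$.
\end{proof}

Lemma~\ref{lem:one} leaves a range of frequencies at which errors can grow. Random prime lengths deal with this range.

\begin{lemma}
\label{lem:primes}
Let $n_1,\ldots,n_{36}$ be independent uniformly chosen primes in $[N,2N]$. Let $\Sigma=\Sigma_{n_1}\circ\cdots\circ\Sigma_{n_{36}}$, of length $\ell=m^{36}n_1\cdots n_{36}$. For each $\theta\in\mathbb R$, with probability at least $1-N^{-1/5}$, every $E$ admits a decomposition $\mathcal A_{\theta,\Sigma}E=T_{\ell\theta}(A,b)+E^+$ with
\[
\|E^+\|\leq N^{-1}\|E\|,\qquad\|A\|+|b|\leq N^{37}\|E\| .
\]
\end{lemma}
\begin{proof}
We begin with a counting estimate. If $\langle\psi\rangle>1/(4N)$ and $\delta>0$, then at most $1+20\delta N$ primes $n\in[N,2N]$ satisfy $\langle n\psi\rangle<\delta$. Indeed, Dirichlet's approximation theorem gives coprime $a,q$ with $1\leq q\leq4N$ and $|\psi-a/q|\leq1/(4Nq)$, and necessarily $q\geq2$. For a prime $n\neq q$ in $[N,2N]$ we have $\langle na/q\rangle\geq1/q$, and so $\langle n\psi\rangle\geq\frac12\langle na/q\rangle$. At most $4\delta q$ nonzero residues $j$ modulo $q$ have $\langle j/q\rangle<2\delta$. Each equals $na$ for at most $N/q+1$ integers $n\in[N,2N]$. This proves the estimate.

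Let $\theta_k=m^kn_1\cdots n_k\theta$, so that
\[
\mathcal A_{\theta,\Sigma}=\mathcal A_{\theta_{35},\Sigma_{n_{36}}}\cdots\mathcal A_{\theta_0,\Sigma_{n_1}} .
\]
Call $k\in\{0,\ldots,35\}$ {\em slow} if $\langle\theta_k\rangle\leq N^{-4}$, {\em fast} if $\langle\theta_k\rangle\geq N^{-1/4}$, and {\em intermediate} otherwise. Put $\psi_k=m^{36-k}\theta_k$ and $\delta=m^{36}N^{-1/4}<1/2$. Then $\psi_{k+1}=n_{k+1}\psi_k$, and an intermediate index has $N^{-4}<\langle\psi_k\rangle<\delta$. There are at least $cN/\log N$ primes in $[N,2N]$. Hence, except with probability $CN^{-1/4}\log N\leq N^{-1/5}$,
\begin{equation}
\langle\psi_k\rangle>1/(4N)\quad\Longrightarrow\quad\langle\psi_{k+1}\rangle\geq\delta\qquad\text{for all }k. \label{eq:persist}
\end{equation}

Assume \eqref{eq:persist}. While $\langle\psi_k\rangle\leq1/(4N)$, we have $\langle\psi_{k+1}\rangle\geq N\langle\psi_k\rangle$. So $\langle\psi_k\rangle$ exceeds $1/(4N)$ at most three steps after the first intermediate index, and by \eqref{eq:persist} no later index is intermediate. There are thus at most four intermediate indices. A slow index cannot be followed by a fast one, because $2mN^{-3}<N^{-1/4}$. The slow indices therefore form at most five runs.

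Apply Lemma~\ref{lem:one} to the successive remainders. Use the norm $\|\cdot\|_N$ during each slow run, at the cost of a factor $CN^2$ per run. The final remainder has norm at most
\[
C\,(N^2)^5\,N^4\,(N^{-1/2})^{32}\|E\|=CN^{-2}\|E\|\leq N^{-1}\|E\| .
\]
The pair $(A,b)$ produced at the $k$th step has size at most $(CN)^k\|E\|$. By \eqref{eq:telescope}, each later step multiplies its size by at most $2mN$. The total is at most $CN^{36}\|E\|\leq N^{37}\|E\|$.
\end{proof}

\begin{proposition}
\label{prop:kam}
For each $N\geq N_*$ there is a random sequence $x_0,x_1,\ldots$ in $\B\cap\g$, with $x_0=0$ and law depending only on $d$ and $N$, with the following property. For every $D$ and every fixed gate family of defect at most $N^{-80}$, with probability at least $1-8D^2N^{-1/5}$,
\[
\sup_{n\geq1}\ \min_{\Lambda\ {\rm unitary}}\big\|\U(x_{n-1})\cdots\U(x_0)-(e^{x_{n-1}}\cdots e^{x_0})\otimes\Lambda\big\|\leq N^{-40}.
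\]
\end{proposition}
\begin{proof}
We may assume that $D\leq N^{1/10}$, since otherwise the statement is empty.

{\em One step.} Write $\U$ as in \eqref{eq:defect} with $\eta=N^{-80}$, and let $\Sigma$ be the random substitution of Lemma~\ref{lem:primes}. Put $G(y)=e^y\otimes\Lambda^\ell$. Then
\[
\Sigma^*\U=G\,e^{X_{\ell-1}}\cdots e^{X_0},\qquad X_l=(Q_l\otimes\Lambda^l)^{-1}E(x_l)(Q_l\otimes\Lambda^l).
\]
Each $Q_l$ is a product of $36$ partial products of single substitutions, so $\|Q_l^{\pm1}\|\leq C$ on all of $\B$. Thus $\sum_l\|X_l\|\leq\rho:=N^{38}\eta$. With $X=\sum_lX_l$, we get $\Sigma^*\U=G(I+X+O(\rho^2))$.

Take an orthonormal eigenbasis of $\Lambda$, with eigenvalues $\lambda_\alpha$. The $(\alpha,\beta)$ block of $X$ is $\mathcal A_{\theta,\Sigma}E_{\alpha\beta}$, where $e^{2\pi i\theta}=\bar\lambda_\alpha\lambda_\beta$. Apply Lemma~\ref{lem:primes} to all $D^2$ blocks. Except with probability $D^2N^{-1/5}$, we obtain $A\in B(\hsa)$ and $B\in B(\ha)$ with
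\begin{gather*}
X=G^{-1}AG-A+I\otimes B+E^+,\\
\|A\|,\|B\|\leq DN^{37}\eta\leq\rho,\qquad\|E^+\|\leq DN^{-1}\eta .
\end{gather*}
The function $X$ is fixed by the isometric involution $f\mapsto f^\sharp$, where $f^\sharp(y)=-f(-y^\dag)^\dag$. Averaging the decomposition with its image under this involution, we may take $A$ and $B$ anti-Hermitian. Expanding the exponentials gives
\[
e^{-A}(\Sigma^*\U)(y)\,e^A=(e^y\otimes\Lambda^\ell e^B)\big(I+E^+(y)+O(\rho^2)\big).
\]
So $e^{-A}(\Sigma^*\U)e^A$ is a gate family with defect at most
\[
C(N^{-9/10}+N^{-4})\,\eta\leq(2N)^{-80}.
\]

{\em Iteration.} Let $N_j=2^jN$. For $j\geq0$, let $\Sigma^{(j)}$ be independent substitutions as in Lemma~\ref{lem:primes} at scale $N_j$, with lengths $\ell_j$. Since $u_1\equiv0$, the word $\Sigma^{(j)}(0)$ begins with $0$. Hence each word $\Sigma^{(0)}\circ\cdots\circ\Sigma^{(J)}(0)$ is a prefix of the next, and these words define the sequence $(x_n)$.

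Put $\U_0=\U$, and define $\U_{j+1}=e^{-A_j}(\Sigma^{(j)*}\U_j)e^{A_j}$ by the step above for as long as it succeeds. The family $\U_j$ depends only on the earlier substitutions and has defect at most $N_j^{-80}$. Conditioning on those substitutions, the probability that some step fails is at most $\sum_jD^2N_j^{-1/5}\leq8D^2N^{-1/5}$.

Suppose that no step fails, and let $W_j=e^{A_0}\cdots e^{A_{j-1}}$, with $W_0=I$. The word $\Sigma^{(0)}\circ\cdots\circ\Sigma^{(j-1)}(y)$ implements $W_j\U_j(y)W_j^{-1}$. Expand $n$ in the mixed radix $(\ell_0,\ell_1,\ldots)$. This gives, for some $J$,
\begin{align*}
\U(x_{n-1})\cdots\U(x_0)&=(W_0P_0W_0^{-1})\cdots(W_JP_JW_J^{-1})\\
&=P_0\,e^{A_0}P_1\,e^{A_1}\cdots e^{A_{J-1}}P_J\,W_J^{-1},
\end{align*}
where $P_j$ is a product of fewer than $\ell_j$ gates $\U_j(y)$ with real $y$. All the factors are unitary. Replace each such gate by its tensor product part in \eqref{eq:defect}, and each $e^{\pm A_j}$ by $I$. The result has the required form, and the error is at most
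\[
\sum_{j\geq0}\big(\ell_jN_j^{-80}+2\|A_j\|\big)\leq3\sum_{j\geq0}N_j^{-42}\leq N^{-40}.\qedhere
\]
\end{proof}

\section{Main results}
\label{sec:main}
The controls in the next two subsections have $L_0=0$ and are open-loop once the primes have been drawn. They are also admissible feedback laws without any external seed. Indeed, the first gate is always $x_0=0$. During that gate the homodyne record of the uncoupled probe supplies a Gaussian random variable, from which all the primes can be generated.

\subsection{Perpetual decoupling: Unrestricted auxiliary Hamiltonians}

\begin{theorem}
\label{thm:general}
For each $d$ there is $C$ with the following property. For all $0<g\leq\Omega$ there is a random Hamiltonian control of strength $\Omega$ such that, for each closed auxiliary of any finite dimension $D$, with any $H_{\rm a}$ and with $\|V\|\leq g$,
\[
\mathbb P\Big[\sup_{t\geq0}\Delta(t)\leq C(g/\Omega)^{1/2}\Big]\geq1-CD^2(g/\Omega)^{1/400}.
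\]
\end{theorem}
\begin{proof}
By enlarging $C$ we may assume that $g/\Omega$ is small. Put $\tau=1/\Omega$. Applying $H_{\rm s}=ix/\tau$ for time $\tau$ gives the gate family $\U(x)=\exp(x-i\tau H_{\rm sa})$. Since $x$ commutes with $H_{\rm a}$, Duhamel's formula gives
\[
\|\U(x)-e^x\otimes e^{-i\tau H_{\rm a}}\|\leq Cg\tau\qquad(x\in\B),
\]
whatever the norm of $H_{\rm a}$. So the defect is at most $C'g/\Omega$. Apply Proposition~\ref{prop:kam} with $N=\lfloor(C'g/\Omega)^{-1/80}\rfloor$, and use \eqref{eq:lipschitz} between multiples of $\tau$.
\end{proof}

\begin{remark}
The same control tolerates systematic actuator errors. Suppose that a command $H_{\rm s}$ produces $H_{\rm s}+M(H_{\rm s})$, where $M$ is a fixed unknown linear map into the self-adjoint operators on $\hsa$, with $\|M\|\leq g/\Omega$. The defect is still $O(g/\Omega)$, so the proof applies with adjusted constants.
\end{remark}

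\subsection{Perpetual decoupling: Bounded auxiliary Hamiltonians}
Now suppose that $\|H_{\rm sa}\|\leq g$. We absorb $H_{\rm a}$ into $V$. In this case the hierarchy can be started from a gate family whose defect is an arbitrary power of $g/\Omega$.

Consider piecewise smooth paths $R_s$ in $SU(d)$ on a finite interval, with $R_0=I$. Fix a basis $(S_\alpha)$ of $B(\hs)$, put $\tilde S_\alpha(s)=R_s^{-1}S_\alpha R_s$, and let
\[
Z_{\alpha_1\ldots\alpha_k}(R)=\int_{s_1>\cdots>s_k}\tilde S_{\alpha_1}(s_1)\cdots\tilde S_{\alpha_k}(s_k)\,ds_1\cdots ds_k .
\]
The path has {\em order $n$} if all these integrals with $1\leq k\leq n$ are scalar. The Dyson terms of $R_s^{-1}H_{\rm sa}R_s$ up to degree $n$ then act on the auxiliary alone. The next lemma is essentially due to \cite{KLV10}. We include a short proof based on their stretching idea.

\begin{lemma}
\label{lem:dd}
For every $n\geq0$ and $k\in SU(d)$ there is a path of order $n$ ending at $k$.
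\end{lemma}
\begin{proof}
The case $n=0$ is trivial, so assume the result for $n-1$. For a path of order $n-1$, call the tuple of traceless parts of the $Z_{\alpha_1\ldots\alpha_n}$ its {\em residue}. Let $\mathcal C_k\neq\emptyset$ be the set of residues of such paths ending at $k$. Stretching time by $\lambda$ multiplies the residue by $\lambda^n$, so $\mathcal C_k$ is closed under positive multiples. Concatenation preserves the order, and splitting the integrals shows that
\[
\mathcal C_k+k^{-1}\mathcal C_{k'}k\subset\mathcal C_{k'k}.
\]
In particular, $\mathcal C_I$ is a convex cone. For $a\in\mathcal C_k$, $a'\in\mathcal C_{k^{-1}}$, $b\in\mathcal C_I$ and $\lambda,\mu>0$, we also have
\begin{equation}
\lambda a+k^{-1}bk+\mu k^{-1}a'k\in\mathcal C_I. \label{eq:cone}
\end{equation}
Letting $\lambda,\mu\to0$ shows that the closure of $\mathcal C_I$ is invariant under conjugation. It therefore contains $-b=\sum_{k\in\mathsf G\setminus\{I\}}k^{-1}bk$, with $\mathsf G$ as in Lemma~\ref{lem:word}, and so is a real subspace. A convex set in finite dimension whose closure is a subspace equals that subspace. Subtracting two instances of \eqref{eq:cone} now gives $-a\in\mathcal C_I$. Hence $0\in\mathcal C_I+\mathcal C_k\subset\mathcal C_k$.
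\end{proof}

Lemma~\ref{lem:dd} does not by itself give a small defect, because the evolution of the auxiliary may depend on the gate. The next lemma removes this dependence.

\begin{lemma}
\label{lem:start}
For every $n\geq1$ there is $C_n\geq1$, depending only on $d$ and $n$, with the following property. Put $\tau=C_n/\Omega$ and suppose that $\varepsilon=g\tau$ is small enough. There are controls of strength $\Omega$, indexed by $x\in\B\cap\g$ and lasting a fixed multiple of $\tau$, which implement a gate family of defect at most $C\varepsilon^n$ for every closed auxiliary with $\|H_{\rm sa}\|\leq g$. Within each gate, the decoupling error at multiples of $\tau$ is at most $C\varepsilon^n$.
\end{lemma}
\begin{proof}
Take a path $R_s$ of order $2n$ on $[0,1]$ with $R_1=I$. Put $\tilde H(s)=R_s^{-1}H_{\rm sa}R_s/g$, and let $\tilde U_s$ be the propagator of $\varepsilon\tilde H(s)$. By the Dyson series and a polar decomposition, $\tilde U_1=I\otimes\Lambda+O(\varepsilon^{2n})$ for a unitary $\Lambda$.

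Expand $\tilde U_s^{-1}x\tilde U_s$ in powers of $\varepsilon$. The terms of degrees $1$ to $n$ are integrals of nested commutators with $\tilde H$. Hence they are linear combinations, with operator coefficients independent of $s$, of finitely many real continuous functions $f_\nu(s)$. These functions depend only on $R$ and vanish at $0$. On the finite-dimensional span of $1$ and the $f_\nu$, evaluation at $0$ is the $L^2$ inner product with some $\varphi$ in that span. Thus $\int_0^1\varphi=1$ and $\int_0^1\varphi f_\nu=0$, and so
\begin{equation}
\int_0^1\varphi(s)\,\tilde U_s^{-1}x\tilde U_s\,ds=x+O(\varepsilon^n\|x\|). \label{eq:moment}
\end{equation}

Define a control on $[0,\tau]$ by
\[
-i\tau H_{\rm s}(\tau s)=\dot R_sR_s^{-1}+\varphi(s)R_sxR_s^{-1}.
\]
Choose $C_n$ to bound the right side for $\|x\|\leq1$, so that the strength is at most $\Omega$. The ideal gate is $e^x$. The actual gate $\mathsf V(x)$ is the time-one propagator with generator $\varphi(s)x-i\varepsilon\tilde H(s)$. It is holomorphic in $x$ and bounded by $C$ for $\|x\|\leq2$. Moreover, $\mathsf V(0)=\tilde U_1$, and $\mathsf V(0)^{-1}\mathsf V'(0)x$ is the left side of \eqref{eq:moment}. Therefore
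\[
\mathsf V(x)=e^x\otimes\Lambda+O(\varepsilon^{2n}+\varepsilon^n\|x\|+\|x\|^2).
\]
Let $\mu=\lceil\varepsilon^{-n}\rceil$. For $x\in\B$ and $0\leq l\leq\mu$, telescoping gives $\mathsf V(x/\mu)^l=e^{lx/\mu}\otimes\Lambda^l+O(\varepsilon^n)$. Take $\U(x)=\mathsf V(x/\mu)^\mu$.
\end{proof}

\begin{theorem}
\label{thm:bounded}
For each $d$ and each integer $p\geq1$ there is $C$ with the following property. For all $0<g\leq\Omega$ there are $\tau\in(0,C/\Omega]$ and a random Hamiltonian control of strength $\Omega$ such that, for each closed auxiliary of any finite dimension $D$ with $\|H_{\rm sa}\|\leq g$, the bounds
\[
\sup_{t\geq0}\Delta(t)\leq C\,\frac g\Omega,\qquad\sup_{l\in\mathbb N}\Delta(l\tau)\leq C\Big(\frac g\Omega\Big)^p
\]
hold with probability at least $1-CD^2(g/\Omega)^p$.
\end{theorem}
\begin{proof}
Again we may assume that $g/\Omega$ is small. Take the gate family of Lemma~\ref{lem:start} with $n=400p$. Apply Proposition~\ref{prop:kam} with $N=\lfloor c\,\varepsilon^{-5p}\rfloor$, where $c$ is small enough that the defect is at most $N^{-80}$. The failure probability is at most $CD^2\varepsilon^p$. On success, the error at every multiple of $\tau$ is at most $N^{-40}+C\varepsilon^n\leq C\varepsilon^p$. The remaining times are covered by \eqref{eq:lipschitz}.
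\end{proof}

\subsection{Limits of measurement-based feedback}
We now allow every controller of Section~\ref{sec:filter}, in either the diffusive or the pure jump case. Let $S_1,\ldots,S_{d^2}$ be a basis of $B(\hs)$ made of self-adjoint operators of norm one, and let $S_0=0$. A {\em field} is a self-adjoint function $v(t)\in B(\hs)$ with $\|v(t)\|\leq g$, added to $H_{\rm s}(t)$. Fix a small $\delta>0$. A field has {\em type $\alpha$} on a window $[a,a+h]$ if it equals $gS_\alpha$ on $[a+\delta h,a+(1-\delta)h]$. The next lemma is a Doeblin minorization that holds uniformly over feedback laws.

\begin{lemma}
\label{lem:doeblin}
There are $\delta,c_0,c_1\in(0,1/4)$, depending only on $d$, with the following property. Put $h=c_0/\Omega$ and fix $n$ non-overlapping windows of length $h$ in $[0,t]$. Let the principal be subject to a random field that is independent of the seed and of $Y$ under $\Q$. Suppose that the field is deterministic outside the windows and independent on different windows, and that on each window each type $\alpha=0,\ldots,d^2$ has probability at least $\beta$. Then every controller of strength $\Omega$ has
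\[
F(t)\leq\tfrac12+\tfrac12\exp(-c_1\beta n g^2/\Omega^2).
\]
\end{lemma}
\begin{proof}
For a window $[a,a+h]$, let $\mathsf E$ be the event that $\|K_{s',s}-I\|\leq\delta$ whenever $a\leq s\leq s'\leq a+h$. If $c_0\leq\delta$ is small enough, then $\Q(\mathsf E\mid\mathcal F_a)\geq1/2$. In the pure jump case it suffices that there be no count, which has probability $e^{-c_0}$. In the diffusive case, Doob's inequality gives $\mathbb E_\Q[\sup_s\|K_{s,a}-I\|^2\mid\mathcal F_a]\leq Cc_0$, and $K_{s',s}=K_{s',a}K_{s,a}^{-1}$.

Fix a seed and a record in $\mathsf E$. Take one field of each type, and let $K^{(\alpha)}$ be their propagators over the window. Iterating \eqref{eq:voc} with $w=0$, and using $gh\leq\delta$, gives
\[
K^{(\alpha)}-K^{(0)}=-igh\,(S_\alpha+O(\delta)).
\]
Choose $\delta$ so small that these perturbed matrices remain a basis, with uniform bounds. Then, for every matrix $X$,
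\[
\sum_{\alpha=0}^{d^2}|\Tr(X^\dag K^{(\alpha)})|^2\geq c(gh)^2\,\Tr(X^\dag X).
\]
This is a lower bound on the Choi matrix of $\rho\mapsto\sum_\alpha K^{(\alpha)}\rho K^{(\alpha)\dag}$. Consequently, the window map averaged over the field can be written as
\[
\mathcal E=\mathcal E'+\kappa\,\mathbf 1_{\mathsf E}\,\Tr(\cdot)\,I/d,\qquad\kappa=c\beta(gh)^2,
\]
with $\mathcal E'$ completely positive.

Given $\mathcal F_a$, the map $\mathcal E$ preserves the trace in mean. So $\mathcal E'$ multiplies the mean trace of a positive operator by at most $1-\kappa/2$. For a fixed seed and record the controls are fixed, and by independence the averaged window maps compose. In the resulting expansion, the term that uses $\mathcal E'$ in every window has mean trace at most $(1-\kappa/2)^n$. Every other term is separable between the principal and the reference, and remains so after decoding. Hence $F(t)\leq\frac12+\frac12(1-\kappa/2)^n$.
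\end{proof}

\begin{theorem}
\label{thm:converse}
For each $d$ there are $c,C>0$ such that the following hold for all $0<g\leq\Omega$.
\begin{enumerate}
\item[(a)] There is a closed auxiliary with $D=d^2+1$ and $\|H_{\rm sa}\|\leq g$ for which every feedback controller of strength $\Omega$ has $1-F(c_0/\Omega)\geq cg^2/\Omega^2$.
\item[(b)] For each $\gamma\in(0,\Omega]$, let that auxiliary also be depolarized at rate $\gamma$. Then every feedback controller of strength $\Omega$ has
\[
F(t)\leq\tfrac12+\exp(-c\gamma^2g^2t/\Omega^3)\qquad\text{for all }t\geq0 .
\]
\item[(c)] For every feedback controller of strength $\Omega$ there is a closed auxiliary, with unrestricted $H_{\rm a}$, with $\|V\|\leq g$ and with $D\leq C(\Omega/g)^4$, such that $F(t)\leq0.6$ at some $t\leq C\Omega/g^2$.
\end{enumerate}
Here the choice of an auxiliary includes its initial state.
\end{theorem}
\begin{proof}
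(a) Take $H_{\rm sa}=g\sum_{\alpha=0}^{d^2}S_\alpha\otimes|\alpha\rangle\langle\alpha|$ and the initial state $I/D$. This acts as a constant field of uniformly random type. Apply Lemma~\ref{lem:doeblin} with $t=h$, $n=1$ and $\beta=1/D$.

(b) Add the jump operators $\sqrt{\gamma/D}\,I\otimes|\alpha\rangle\langle\alpha'|$ for all $\alpha,\alpha'$. The state stays block diagonal in $\alpha$. The auxiliary therefore acts as the field $gS_{\alpha(t)}$, where $\alpha(t)$ is redrawn uniformly at the times of a Poisson process of rate $\gamma$. Let $n=\lfloor t/h\rfloor$. Condition on $\alpha(0),\alpha(h),\ldots,\alpha(nh)$ and on the path after time $nh$. The $n$ windows are then independent.

A window has a prescribed type and a prescribed final value if it contains exactly two redraws, with the appropriate outcomes, one in its first and one in its last subinterval of length $\delta h$. So each type has conditional probability at least $\beta=e^{-1}(\delta\gamma h/D)^2$. Apply Lemma~\ref{lem:doeblin}, use $n\geq t/h-1$, and average over the conditioning.

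(c) We make a field autonomous by adding a clock, as in \cite{How74}, and then truncate the clock. Let $n=\lceil C'(gh)^{-2}\rceil$ and $P=nh$. Let $v$ be a $P$-periodic field which, on each of the $n$ windows of a period, rises linearly from $0$ to some $gS_\alpha$ in time $\delta h$, stays there, and returns linearly to $0$ in the last time $\delta h$. Its Lipschitz constant is at most $b=g/(\delta h)$.

Choose the $n$ types independently and uniformly. For each offset $s$, the field $v(s+\cdot)$ has $n-1$ complete windows in $[0,P]$. Condition on the type of the remaining window and apply Lemma~\ref{lem:doeblin}. If $C'$ is large, the mean fidelity at time $P$ is at most $0.55$. Hence we can fix the types so that the fidelity averaged over a uniform offset is at most $0.55$.

Take the clock space $L^2(\mathbb R/P\mathbb Z,ds/P)$, with $H_{\rm a}=-i\partial_s$, with the constant function $1$ as initial state, and with $V$ the multiplication by $v(s)$. In the interaction picture, the coupling $v_t$ is multiplication by $v(s+t)$. This auxiliary thus realizes the field with a uniform offset. Purify the encoded state, and let $\psi_t=K^v_{t,0}\psi_0$ be the unnormalized joint vector. By \eqref{eq:duhamel}, the function $s\mapsto\psi_t(s)$ has Lipschitz constant at most $bt$ in the norm $\|\cdot\|_\Q$. Likewise $v_t\psi_t$ has Lipschitz constant at most $b(1+gt)$.

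Let $\Pi$ project onto the Fourier modes of index $|j|\leq J$. By Parseval's identity, $\|(I-\Pi)f\|\leq P\,\mathrm{Lip}(f)/J$ for every Lipschitz function $f$ with values in a Hilbert space. Also,
\[
v_t-\Pi v_t\Pi=(I-\Pi)v_t+\Pi v_t(I-\Pi).
\]
By \eqref{eq:duhamel}, replacing $V$ with $\Pi V\Pi$ therefore changes $\psi_P$ by at most
\[
\frac{P^2b\,(1+2gP)}J\leq\frac CJ\Big(\frac\Omega g\Big)^4
\]
in $\|\cdot\|_\Q$. Choose $J=O((\Omega/g)^4)$ to make this at most $0.025$. The fidelity then changes by at most $0.05$. The truncated clock is a closed auxiliary of dimension $2J+1$, its coupling has norm at most $g$, and $P\leq C\Omega/g^2$.
\end{proof}

\subsection{Discussion}
Theorems~\ref{thm:bounded} and~\ref{thm:converse} together solve an infinite-horizon minimax feedback problem up to a constant factor.

\begin{corollary}
Fix $d$ and an integer $k\geq1$. For $\Omega/g\geq d^2+1$,
\[
c\,\frac{g^2}{\Omega^2}\ \leq\ \inf_{\rm controllers}\ \sup_{\rm auxiliaries}\ \sup_{t\geq0}\ \big(1-F(t)\big)\ \leq\ C\,\frac{g^2}{\Omega^2}.
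\]
The infimum is over all feedback controllers of strength $\Omega$. The first supremum is over closed auxiliaries with $\|H_{\rm sa}\|\leq g$ and $D\leq(\Omega/g)^k$, in any initial state. The constants depend only on $d$ and $k$.
\end{corollary}
\begin{proof}
The lower bound is Theorem~\ref{thm:converse}(a). For the upper bound, use Theorem~\ref{thm:bounded} with $p=2k+2$ in \eqref{eq:fidelity}.
\end{proof}

The lower bound arises by time $1/\Omega$, while the upper bound holds for all time. In this problem, therefore, neither real-time filtering nor identification of the auxiliary can improve the worst-case performance by more than a constant factor.

The proof of Proposition~\ref{prop:kam} shows why the errors do not accumulate. Each level removes its leading error by a change of frame $e^{A_j}$, which is the same for all gates of that level. These changes of frame cancel between consecutive gates. The error at any time is thus a convergent sum over the levels, however many gates have been applied. Finite dimension enters through the $D^2$ frequencies that must avoid resonance at each level. Theorem~\ref{thm:converse}(c) shows that this cost is real when $H_{\rm a}$ is unrestricted: strength of order $gD^{1/4}$ is necessary, while order $gD^{800}$ suffices by Theorem~\ref{thm:general}.

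The positive results are statements of principle. They assume full control of the principal Hamiltonian, exact timing and an exactly time-independent $H_{\rm sa}$. Their constants are large, and the exponents in Theorem~\ref{thm:general} have not been optimized. Their probabilities refer to the control's seed for each fixed auxiliary. By Fubini's theorem, for any prior on auxiliaries of dimension $D$, some deterministic control succeeds with the same prior probability. We do not claim that one deterministic control succeeds for all of them.

\section{Conclusion and future work}
\label{sec:conclusion}
We have shown that a bounded randomized control can, with high probability, keep a fully controllable principal system close to its ideal evolution forever, in the presence of an unknown, weakly coupled, finite and closed auxiliary. Periodic controls cannot do this. When the whole unknown Hamiltonian is bounded, the worst-case error has the best order attainable by any measurement-based feedback controller. For certain damped auxiliaries, and for certain sufficiently large closed ones, no such controller preserves even one qubit indefinitely.

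Several questions remain open. One is the exact power of $D$ needed in Theorem~\ref{thm:general}. Another is whether the randomization, or the dependence on $D$, can be removed from Theorem~\ref{thm:bounded}. It would also be useful to treat undamped oscillator auxiliaries, and to determine the optimal lifetime under weak damping, where measurement can remove entropy from the principal.

\end{document}
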